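# ESTIMATING A DISTRIBUTION FUNCTION FROM A STATIONARY SEQUENCE

Claude

*Autonomous unpublished manuscript*

Consider a stationary sequence with continuous marginal cdf on $[0,1]$ whose empirical process has a continuous Gaussian limit at rate $n^{1/2}$. In the model of all stationary laws, the sample cdf is efficient in the sense of the convolution theorem if and only if its normalized error at each point is asymptotically independent of the $n$ observations before the sample and also of the $n$ observations after it. Strong mixing, at any rate, implies this condition. When the condition fails, a convolution theorem holds with a smaller Gaussian factor, attained by an estimator constructed for the given law. A parallel criterion is proved for a weighted sample cdf under long memory with a fractional Gaussian limit.

*AMS subject classifications.* Primary 62G20, 62M09; Secondary 60G10.

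*Key words and phrases.* Distribution function, stationary sequence, convolution representation, tangent space, long memory.

**1. Introduction.** Let $\{X_k: k\in\mathbb Z\}$ be a strictly stationary sequence with law $P$ and continuous marginal cdf $F$ on $[0,1]$. Let $\mathbb F_n$ be the sample cdf of $X_1,\dots,X_n$. Except in Section 3, we assume that

$$B_n=n^{1/2}(\mathbb F_n-F)\Rightarrow B\quad\text{in }D[0,1],\tag{1.1}$$

where $B$ is a centered Gaussian process with continuous paths. The jumps of $\mathbb F_n$ are then $o_P(n^{-1/2})$, so its linear interpolation $\tilde F_n$ has the same limit in $C[0,1]$. For independent observations, Beran (1977) proved that the law of $B$ is a convolution factor of the limit law of every regular estimator of $F$. For which $P$ does this remain true when the statistician knows only that the sequence is stationary?

Weak dependence on the past is not enough. Let $\{\eta_k\}$ and $\{\varepsilon_k\}$ be independent sequences of independent fair bits, and put

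$$X_k=\tfrac12(\eta_k+U_k),\qquad U_k=\sum_{j\ge0}2^{-j-1}\varepsilon_{k-j}.\tag{1.2}$$

This linear process has uniform marginals and geometrically decreasing coefficients. The indicators of $X_k\le\frac14$ are even i.i.d., and $B(\frac14)$ has variance $\frac3{16}$. We shall see that the efficiency bound for $F(\frac14)$ is nevertheless $\frac18$.

Empirical estimators are known to be efficient for suitably ergodic Markov chains (Penev (1991), Greenwood and Wefelmeyer (1995)) and diffusions (Kutoyants (1997)). The proofs perturb the transition mechanism. Bickel and Kwon (2001) developed an information calculus for dependent data which starts from a given nonparametric model. A recent preprint (arXiv:2612.30007) proves convolution and minimax theorems along stationary alternatives for time series moment restriction models. Müller (2011) obtained efficiency bounds for tests from weak convergence alone, but his alternatives need not be stationary. Comparisons among linear estimators go back to Grenander (1954) and Adenstedt (1974). We know of no earlier necessary and sufficient condition for efficiency of the sample cdf.

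Section 2 gives such a condition, assuming only (1.1). It comes from determining which additive functionals are scores of stationary alternatives. The condition resembles the conditional central limit theorem of Dedecker and Merlevède (2002), except that it conditions on finite blocks and must hold in both directions of time. Section 3 treats long memory.

**2. The main result.** Regard the $X_k$ as coordinates on $[0,1]^{\mathbb Z}$, with shift $\tau$. For a stationary law $Q$, let $Q^n$ be the law of $(X_1,\dots,X_n)$ and $F[Q]$ the marginal cdf. Limits and expectations refer to $P$ unless another law is named.

Put $f_x=1\{X_0\le x\}$. If $f$ is a bounded measurable function of finitely many coordinates, let $S_nf$ be the sum of those terms $f\circ\tau^k-Ef$ which involve only $X_1,\dots,X_n$. Fix a linear space $\mathscr V$ of such functions, containing every $f_x$, such that $n^{-1/2}S_nf$ has a centered normal limit for each $f\in\mathscr V$. By (1.1), the span of the $f_x$ is one possible choice.

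The limits are jointly normal, and their covariances define a semi-inner product on $\mathscr V$. Let $\mathscr H$ be the associated Hilbert space, so that $\langle f_x,f_y\rangle=EB(x)B(y)$. For each $h\in\mathscr H$ there are statistics $\Delta_n(h)$, based on $X_1,\dots,X_n$, such that

$$\Delta_n(h)-n^{-1/2}S_nf\Rightarrow N(0,\|h-f\|^2)\quad\text{for every }f\in\mathscr V.\tag{2.1}$$

To obtain them, take $f^{(j)}\to h$ and use $n^{-1/2}S_nf^{(j(n))}$, with $j(n)\to\infty$ slowly. They are unique and linear in $h$ up to $o_P(1)$. Jointly with $B_n$, they converge to centered normal variables $\Delta(h)$, whose covariances are the inner products and which satisfy $\Delta(f_x)=B(x)$.

A family $\{Q_{n,t}:n\ge1,\ t\in\mathbb R\}$ of stationary laws is a *path with score $h$* if, for every $t$,

$$\log(dQ^n_{n,t}/dP^n)=t\Delta_n(h)-\tfrac12t^2\operatorname{Var}\Delta(h)+o_P(1).\tag{2.2}$$

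The derivative is that of the absolutely continuous part. The path is *smooth* if its marginal cdfs are continuous and

$$\sup_x\big|n^{1/2}\{F[Q_{n,t}](x)-F(x)\}-t\langle f_x,h\rangle\big|\to0.\tag{2.3}$$

DEFINITION. An estimator $\hat F_n$ with values in $C[0,1]$ is *regular* at $P$ if, along every smooth path and for every $t$, the law of $n^{1/2}(\hat F_n-F[Q_{n,t}])$ under $Q_{n,t}$ converges weakly to one and the same law $\mathscr D$.

The likelihood ratios in (2.2) have a limit of mean one. They are therefore uniformly integrable, and the singular parts have vanishing mass. It follows that two smooth paths with the same score give sample laws whose total variation distance tends to zero, and impose the same requirement on an estimator. In particular, when $P$ is i.i.d. and $\mathscr V$ is the span of the $f_x$, regularity in Beran's sense implies regularity as defined here.

Let $V_n$ have a centered normal limit and let $\phi_n$ be uniformly bounded. We call them *asymptotically uncorrelated* if $E\phi V=0$ for every subsequential weak limit $(\phi,V)$ of $(\phi_n,V_n)$. We call them *asymptotically independent* if $\phi$ and $V$ are always independent. The same terms apply to $V_n$ and a block of observations when they hold for all uniformly bounded functions $\phi_n$ of that block.

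Finally, a *correction* is a uniformly bounded sequence $Z_n=Z_n(X_1,\dots,X_n)$ with $E_QZ_n=0$ for every stationary $Q$.

THEOREM 1. *Assume* (1.1). *For $h\in\mathscr H$, the following are equivalent.*

(i) *There is a path with score $h$.*

(ii) *There is a smooth path with score $h$, each of whose laws is finitely dependent.*

(iii) *$\Delta_n(h)$ is asymptotically independent of each of the two blocks $(X_{1-n},\dots,X_0)$ and $(X_{n+1},\dots,X_{2n})$.*

(iv) *$\Delta_n(h)$ is asymptotically uncorrelated with each of these blocks.*

(v) *$\Delta_n(h)$ is asymptotically uncorrelated with every correction.*

*The elements with these properties form a closed linear subspace $\mathscr H_0$.*

Let $\Pi$ be the orthogonal projection onto $\mathscr H_0$, and let $\mathscr D_B$ be the law of $B$. Put $P_{n,0}=P$. For nonzero $h\in\mathscr H_0$, let $P_{n,h}$ be the member $t=1$ of a path as in (ii).

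THEOREM 2. *Assume* (1.1). *There is a centered Gaussian law $\mathscr D_0$ on $C[0,1]$ with covariance $\langle\Pi f_x,\Pi f_y\rangle$, and the following hold.*

(a) *The limit law of every regular estimator has the form $\mathscr D_0*\mathscr D_1$ for some law $\mathscr D_1$ on $C[0,1]$.*

(b) *For every estimator, regular or not, and every $w\ge0$ with closed, convex, symmetric sublevel sets,*

$$\sup_A\ \liminf_{n}\ \max_{h\in A}\ E_{P_{n,h}}\,w\{n^{1/2}(\hat F_n-F[P_{n,h}])\}\ \ge\int w\,d\mathscr D_0,\tag{2.4}$$

*where $A$ ranges over the finite subsets of $\mathscr H_0$.*

(c) *Some regular estimator, whose construction depends on $P$, has limit law $\mathscr D_0$.*

(d) *The estimator $\tilde F_n$ is regular with limit law $\mathscr D_B$. This law is a convolution factor of the limit law of every regular estimator if and only if, for every $x$, $B_n(x)$ is asymptotically independent of each of the blocks $(X_{1-n},\dots,X_0)$ and $(X_{n+1},\dots,X_{2n})$. In that case $\mathscr D_0=\mathscr D_B$.*

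The proofs are at the end of this section. The criterion in (d) does not depend on $\mathscr V$. If $\sup_n\operatorname{Var}B_n(x)<\infty$, then (iv) and uniform integrability reduce the criterion at $x$ to

$$E\big|E[B_n(x)\mid X_{1-n},\dots,X_0]\big|+E\big|E[B_n(x)\mid X_{n+1},\dots,X_{2n}]\big|\to0.\tag{2.5}$$

Failure of the criterion also has a meaning that does not involve regularity. If it fails at $x$, then (v) supplies a correction with $EZB(x)\ne0$ in some subsequential limit. After multiplying $Z_n$ by a suitable constant,

$$\operatorname{Var}\{B(x)-Z\}<\operatorname{Var}B(x).\tag{2.6}$$

The estimator $\mathbb F_n(x)-n^{-1/2}Z_n$ is exactly unbiased under every stationary law and differs from $\mathbb F_n(x)$ by $O(n^{-1/2})$ for all samples. Along that subsequence, it has smaller limiting variance at $P$. If the criterion holds at $x$, no correction achieves (2.6).

We give three applications.

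*Strong mixing.* Deleting the first or the last $\lfloor n^{1/4}\rfloor$ terms of $B_n(x)$ changes it by $o(1)$, and opens a growing gap to the adjacent block. Hence the sample cdf is efficient for every strongly mixing sequence satisfying (1.1). No mixing rate is needed.

*Gaussian sequences without mixing.* Let $\xi_k=\sum_{j\ge0}c_je_{k-j}$, where the $e_j$ are independent standard normal, $\sum c_j^2=1$ and $\sum|c_j|<\infty$. Let $X_k=\Phi(\xi_k)$, with $\Phi$ the normal cdf. Then (1.1) holds (Csörgő and Mielniczuk (1996)). For bounded Lipschitz $g$, the martingale difference decomposition gives

$$E\big(E[S_ng(\xi_0)\mid e_j,\,j\le0]\big)^2\le C\sum_{i\ge0}\Big(\sum_{k=1}^n|c_{k+i}|\Big)^2=o(n).$$

The estimate $o(n)$ extends to indicators by approximation, because

$$\operatorname{Var}S_ng(\xi_0)\le n\operatorname{Var}g(\xi_0)\sum_k|E\xi_0\xi_k|.$$

The sequence is reversible, so (2.5) holds and the sample cdf is efficient. This class includes sequences that are not strongly mixing, such as the one with $\sum c_jz^j$ proportional to $(1+z)^{1/2}$ (see Ibragimov and Rozanov (1978), Chapter V).

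*The process* (1.2). Here (1.1) follows from the result on linear processes in Dehling, Durieu and Volný (2009). Take $\mathscr V$ to be the span of the $f_x$. Each member can be written as $(2\eta_0-1)d(U_0)+e(U_0)$ with step functions $d$ and $e$. The symmetry $\eta\mapsto1-\eta$ shows that terms of the two kinds are orthogonal in $\mathscr H$.

A term of the first kind has squared norm $Ed^2(U_0)$. Its sums have conditional mean zero given the observations outside the sample, so it lies in $\mathscr H_0$. If $h$ is a limit of terms of the second kind, then $\Delta_n(h)$ may be taken to be a function of $U_1,\dots,U_n$, and hence of $X_{n+1}$. For such $h$, (iii) forces $h=0$. Thus $\Pi$ retains exactly the first term, and

$$\|\Pi f_x\|^2=\tfrac12\min(x,1-x).$$

This gives the value $\frac18$ quoted in Section 1.

Three lemmas prepare the proofs. Fix $h\in\mathscr H$. For a real interval $I=(a,b]$, let $j+1,\dots,j+m$ be the integers in $(na,nb]$. Let $\mathscr F_n(I)$ be the $\sigma$-field of the corresponding observations, and put

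$$Y_n(I)=(m/n)^{1/2}\,\Delta_m(h)\circ\tau^j.\tag{2.7}$$

Approximation through (2.1) gives three facts. First, $Y_n(I)\Rightarrow N(0,|I|\,\|h\|^2)$. Second, $Y_n$ is additive over adjacent intervals up to $o_P(1)$. Third, moving the endpoints by $o(1)$ changes $Y_n(I)$ by $o_P(1)$.

Say that $J$ *extends* $I$ if $J\supset I$ and the two intervals share an endpoint. Consider the following properties.

(P1) Whenever $J$ extends $I$, $Y_n(J)-Y_n(I)$ is asymptotically uncorrelated with $\mathscr F_n(I)$.

(P2) Whenever $J$ extends $I$, $Y_n(J)-Y_n(I)$ is asymptotically independent of $\mathscr F_n(I)$.

LEMMA 1. *Each of* (iv) *and* (v) *implies* (P1).

PROOF. Both conditions may be used with shifted samples of any sizes $m(n)\to\infty$. To see this, thin the sequence until the sizes increase strictly, and use the zero function at the omitted sizes.

Let $\phi_n$ be $\mathscr F_n(I)$-measurable with $|\phi_n|\le1$, and let $b>0$. Put $I_0=I$. Let $I_1,I_2,\dots$ be the successive intervals of length $b$ to the right of $I$, and $I_{-1},I_{-2},\dots$ those to its left. Take any joint subsequential limit of $\phi_n$ and the $Y_n(I_j)$, and write $c_j=E\phi Y(I_j)$. We must show that $c_1=c_{-1}=0$.

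Assume (iv). For large $k$, the interval of length $kb$ immediately preceding $I_1\cup\dots\cup I_k$ contains $I$ with room to spare. So does the interval of length $(k-1)b$ preceding $I_2\cup\dots\cup I_k$. Hence

$$c_1+\dots+c_k=0=c_2+\dots+c_k,$$

and $c_1=0$. The argument for $c_{-1}$ is symmetric.

Assume (v), and take the observations in $I_0\cup\dots\cup I_k$ as the sample, where $k\ge1$. Then $\phi_n-\phi_n\circ\tau^{\lfloor nb\rfloor}$ is a correction. By (v) and stationarity,

$$c_0+\dots+c_k=c_{-1}+\dots+c_{k-1}.$$

Thus $c_k=c_{-1}$ for all $k\ge1$. Consequently

$$k|c_{-1}|=|c_1+\dots+c_k|\le(kb)^{1/2}\|h\|.$$

Letting $k\to\infty$ gives $c_1=c_{-1}=0$. ∎

The next lemma does not assume a functional central limit theorem. Using both directions of time supplies one.

LEMMA 2. (P1) *implies* (P2).

PROOF. We may take $\|h\|=1$. By symmetry, suppose that $J\setminus I=(a,a+b]$ lies to the right of $I$. Let $\phi_n$ be uniformly bounded and $\mathscr F_n(I)$-measurable. Take a joint subsequential limit $(\phi,Y(s))$ of $\phi_n$ and $Y_n((a,a+s])$, for all rational multiples $s$ of $b$ in $[0,b]$.

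Each increment of $Y$ is centered normal, with variance equal to the length of its interval. By Kolmogorov's criterion, $Y$ extends to a continuous process on $[0,b]$. Apply (P1) to bounded continuous functions of $\phi_n$ and finitely many earlier increments. This shows that $Y$ is a martingale for the filtration $\mathscr G_s=\sigma(\phi,Y(u):u\le s)$. In the opposite direction, (P1) shows that each increment has conditional mean zero given the later increments.

Let $U,V,W$ be successive increments, over intervals of lengths $u,v,w$. The two martingale properties give $EU^3V=EUV^3=0$. Hence

$$3(u+v)^2=E(U+V)^4=3u^2+6EU^2V^2+3v^2,$$

so that $EU^2V^2=uv$. Since also $EU^2VW=0$,

$$EU^2W^2=EU^2(V+W)^2-EU^2V^2=uw.$$

Squared increments over disjoint intervals are therefore uncorrelated. Their sum over a partition of $[0,s]$ into $k$ equal parts has mean $s$ and variance $2s^2/k$. Thus $Y$ has quadratic variation $s$. By Lévy's characterization it is a Brownian motion for $\{\mathscr G_s\}$, and $Y(b)$ is independent of $\phi$. ∎

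LEMMA 3. (P2) *implies* (ii).

PROOF. Multiples of $h$ also satisfy (P2), so it suffices to treat $t=1$. For a centered normal variable $V$, write $\mathscr E(V)=\exp(V-\frac12\operatorname{Var}V)$.

*A tilted block.* Fix an integer $K\ge2$. Put $N=Kn$ and $W_n=Y_n((0,K])$. Then $(W_n,B_N)\Rightarrow(W,B)$, a Gaussian pair with

$$EWB(x)=K^{1/2}\langle f_x,h\rangle.\tag{2.8}$$

Let $M$ be a large continuity point of the law of $\max(|W|,\|B\|_\infty)$, and let $G_n=\{\max(|W_n|,\|B_N\|_\infty)\le M\}$. Define

$$L_n=\gamma_ne^{W_n}\ \text{ on }G_n,\qquad L_n=1\ \text{ off }G_n,$$

with the constant $\gamma_n$ chosen so that $EL_n=1$. For large $n$ these densities are uniformly bounded. Jointly with $(W_n,B_N)$, they converge to the corresponding function $L^{(M)}$ of $(W,B)$. As $M\to\infty$, $L^{(M)}\to\mathscr E(W)$ in $L_2$.

*A stationary law.* To each $s\in\mathbb Z$ attach a block with law $L_n\,dP^N$, occupying the sites $s+1,\dots,s+N$, and a priority uniform on $[0,1]$. Take all blocks and priorities independent. At each site, read the value from the covering block of highest priority. The resulting sequence is stationary and $N$-dependent. Call its law $Q$.

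*Its marginal.* A given site occupies a uniformly distributed position in the block from which it is read. Thus $F[Q]=E[L_n\mathbb F_N]$, which is continuous. Since $EB_N=0$,

$$n^{1/2}(F[Q]-F)=K^{-1/2}E[(L_n-1)B_N].\tag{2.9}$$

The integrand vanishes off $G_n$ and is bounded in supremum norm. By Skorokhod's representation and dominated convergence, (2.9) converges uniformly to $K^{-1/2}E[(L^{(M)}-1)B]$. As $M\to\infty$, this converges uniformly to $K^{-1/2}E[\mathscr E(W)B]$. By (2.8), the last function is $x\mapsto\langle f_x,h\rangle$.

*Its likelihood.* There are $N+n-1$ blocks that meet $\{1,\dots,n\}$, and $N-n+1$ of them cover it. Except with probability at most $2/K$, the highest priority belongs to one of the latter. If $\ell_n=dQ^n/dP^n$, it follows that

$$E\Big|\ell_n-\frac1{N-n+1}\sum_{j=0}^{N-n}\ell_{n,j}\Big|\le\frac4K,\qquad \ell_{n,j}=E[L_n\circ\tau^{-j}\mid X_1,\dots,X_n].\tag{2.10}$$

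Write $\Delta=\Delta(h)$ and $\Lambda_n=\exp\{\Delta_n(h)-\frac12\operatorname{Var}\Delta\}$. We claim that

$$\limsup_n\max_jE|\ell_{n,j}-\min(\Lambda_n,M)|\le E|L^{(M)}-\mathscr E(W)|+E(\mathscr E(\Delta)-M)^+.\tag{2.11}$$

Choose maximizing indices $j_n$, and a subsequence realizing the upper limit along which $j_n/n\to u\in[0,K-1]$. Let $\phi_n$ be the sign of $\ell_{n,j_n}-\min(\Lambda_n,M)$. It is a function of $X_1,\dots,X_n$, so the expectation on the left of (2.11) equals

$$E\phi_n\{L_n\circ\tau^{-j_n}-\min(\Lambda_n,M)\}.\tag{2.12}$$

Up to $o_P(1)$, the variable $W_n\circ\tau^{-j_n}$ is

$$\Delta_n(h)+\{Y_n((-u,1])-Y_n((0,1])\}+\{Y_n((-u,K-u])-Y_n((-u,1])\}.$$

Take a joint limit of these three terms, $\phi_n$ and $B_N\circ\tau^{-j_n}$, and write the limiting sum as $W=\Delta+V_-+V_+$. By (P2), $V_+$ is independent of $(\phi,\Delta,V_-)$, and $V_-$ is independent of $(\phi,\Delta)$. Both are centered normal. Therefore

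$$E\phi\,\mathscr E(W)=E\phi\,\mathscr E(\Delta).$$

The limit of (2.12) is $E\phi\{L^{(M)}-\min(\mathscr E(\Delta),M)\}$, and (2.11) follows.

For each $K$, choose $M\ge K$ so large that the right side of (2.11) and the limiting error in the marginal are both below $1/K$. Then let $K=K(n)\to\infty$ slowly. This gives (2.3), and $\ell_n-\Lambda_n\to0$ in probability. Since $\log\Lambda_n$ is tight, (2.2) holds as well. ∎

PROOF OF THEOREM 1. Suppose (i) holds. Let $Z_n$ be a correction and $(Z,\Delta)$ a subsequential limit of $(Z_n,\Delta_n(h))$. Uniform integrability of the likelihood ratios gives

$$0=\lim E_{Q_{n,t}}Z_n=E\,Z\,\mathscr E(t\Delta)\quad\text{for all }t.$$

Differentiation at zero yields (v). The lemmas now close the circle

$$\text{(i)}\Rightarrow\text{(v)}\Rightarrow\text{(P1)}\Rightarrow\text{(P2)}\Rightarrow\text{(ii)}\Rightarrow\text{(i)}.$$

Moreover (P2) implies (iii), (iii) implies (iv), and (iv) implies (P1) by Lemma 1.

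Condition (v) is preserved under linear combinations. It is preserved under limits because $|EZ\Delta(h)|\le\|Z\|_\infty\|h\|$. ∎

PROOF OF THEOREM 2. The map $x\mapsto f_x$ is continuous into $\mathscr H$. Hence the closed span of the $\Pi f_x$ has a finite or countable orthonormal basis $\{g_i\}$. The random functions

$$V_k(x)=\sum_{i\le k}\langle f_x,g_i\rangle\Delta(g_i)=E[B(x)\mid\Delta(g_1),\dots,\Delta(g_k)]$$

converge almost surely in $C[0,1]$, by the convergence theorem for vector-valued conditional expectations. Their limit $V$ has the required law $\mathscr D_0$.

For (a) and (b) we use Theorems 3.11.2 and 3.11.5 of van der Vaart and Wellner (1996), in the following form. Suppose that experiments indexed by a linear subspace of a Hilbert space have log likelihood ratios $\Delta_n(h)-\frac12\|h\|^2+o_P(1)$, with $\Delta_n$ converging in finite-dimensional law to the isonormal process. Suppose that the rescaled changes of a $C[0,1]$-valued parameter converge to $Th$, with $T$ continuous and linear. Let $G$ be a centered Gaussian element with $\operatorname{Var}b(G)=\|T^*b\|^2$ for each continuous linear functional $b$. Then the law of $G$ is a factor of any limiting error law that does not depend on $h$, and (2.4) holds with $Ew(G)$ on the right.

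By Theorem 1, these hypotheses hold for $\{P_{n,h}:h\in\mathscr H_0\}$, with $(Th)(x)=\langle\Pi f_x,h\rangle$ and $G=V$. This proves (a) and (b).

For (c), define $V_{n,k}$ like $V_k$, with $\Delta_n$ in place of $\Delta$. Choose $k(n)\to\infty$ so slowly that $V_{n,k(n)}-V_{n,k}\Rightarrow V-V_k$ for each fixed $k$. Then $(V_{n,k(n)},\Delta_n(h))\Rightarrow(V,\Delta(h))$ for every $h$. The score $h$ of any path lies in $\mathscr H_0$, so

$$EV(x)\Delta(h)=\langle\Pi f_x,h\rangle=\langle f_x,h\rangle.$$

Le Cam's third lemma and (2.3) show that $F+n^{-1/2}V_{n,k(n)}$ is regular with limit law $\mathscr D_0$.

The same lemma shows that $\tilde F_n$ is regular with limit law $\mathscr D_B$. If every $f_x$ lies in $\mathscr H_0$, then $\mathscr D_0=\mathscr D_B$ and (a) applies. Conversely, suppose that $\mathscr D_B$ is a factor of every regular limit. By (c) it is a factor of $\mathscr D_0$. Comparing characteristic functions gives $\|f_x\|\le\|\Pi f_x\|$, so $f_x\in\mathscr H_0$. Condition (iii) completes the proof of (d). ∎

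Several devices above have earlier sources. Tilting a law by a function of a weakly convergent statistic appears in Müller (2011). Building stationary laws from independent blocks is classical (see Shields (1996)), and the overlay by priorities is Matheron's dead leaves scheme. Testing optimality against unbiased estimators of zero is the method of Lehmann and Scheffé (1950).

**3. Long memory.** Let $\frac12<H<1$, let $a_n$ be regularly varying with index $H$, and put $r_n=n/a_n$. In place of (1.1), assume that

$$a_n^{-1}\sum_{1\le k\le nu}\{1(X_k\le\cdot)-F\}\Rightarrow R(u,\cdot)\quad\text{in }D[0,1],\tag{3.1}$$

jointly for any finite set of $u>0$. Here $R$ is centered Gaussian and continuous in its second argument. Its covariance is assumed to be

$$ER(u,x)R(v,y)=E\zeta(u)\zeta(v)\,\langle f_x,f_y\rangle,$$

where $\zeta$ is standard fractional Brownian motion of index $H$, and $\langle f_x,f_y\rangle$ now denotes the covariance of $B=R(1,\cdot)$. Let $\mathscr V$ be the span of the $f_x$.

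Let $q$ be the probability density on $(0,1)$ proportional to $\{u(1-u)\}^{1/2-H}$, and let $\kappa^2=\operatorname{Var}\int q\,d\zeta$. Integration against $\zeta$ is continuous on $L_2$ of any bounded interval. We use the identity

$$E\Big[\zeta(u)\int q\,d\zeta\Big]=\kappa^2u,\qquad0\le u\le1\tag{3.2}$$

(Norros, Valkeila and Virtamo (1999)). It says that $\int q\,d\zeta$ is the best linear unbiased estimator of a drift. Since $q$ is not constant, $\kappa<1$. These weights are the continuous analogue of those of Adenstedt (1974).

Split the sample into $k$ consecutive, nearly equal blocks. Average their interpolated sample cdfs, giving the $i$th the weight $\int_{(i-1)/k}^{i/k}q$. The associated step functions converge to $q$ in $L_2$. Letting $k=k(n)\to\infty$ slowly, as in the proof of Theorem 2(c), gives an estimator $F_n^*$ with

$$r_n(F_n^*-F)\Rightarrow\int q(u)\,R(du,\cdot),$$

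jointly with (3.1). This limit has the law of $\kappa B$. For $f=\sum c_if_{x_i}$, put

$$\Delta_n(f)=\kappa^{-2}r_n\sum c_i(F_n^*-F)(x_i).$$

Define paths, smoothness and regularity as before, with these scores and with $r_n$ in place of $n^{1/2}$. Define $Y_n$ by (2.7), with exponent $1-H$ in place of $\frac12$.

THEOREM 3. *Assume* (3.1), *with the covariance stated there. For each $f\in\mathscr V$, conditions* (i), (ii), (v) *and* (P2) *are equivalent. If they hold for every $f_x$, then the law of $\kappa B$ is a convolution factor of the limit law of every regular estimator, and $F_n^*$ is regular with exactly this limit. If they fail for $f_x$, then for some correction $Z_n$ the estimator $F_n^*(x)-Z_n/r_n$ has smaller limiting variance than $F_n^*(x)$ along a subsequence.*

For example, let $X_k=\Phi(\xi_k)$, with $\{\xi_k\}$ standard fractional Gaussian noise. The reduction principle of Dehling and Taqqu (1989) gives (3.1), with $R(\cdot,x)$ a multiple of the limit $\zeta$ of the partial sums of $\xi$. Adding $t/r_n$ to every $\xi_k$ gives a Gaussian shift family. By (3.2), its score is the projection of $\kappa^{-2}\int q\,d\zeta$ on the variables $\zeta(k/n)$, $k\le n$, which converges to that integral in $L_2$. Thus (i) holds for every $f$. The weighted estimator is efficient, and the sample cdf has efficiency $\kappa^2$.

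PROOF OF THEOREM 3. Put $\nu=\frac12-H$, and let $p(s)=s^\nu$ for $s>0$ and $p(s)=0$ otherwise. By (3.1), stationarity and approximation by step weights, the variables $Y_n((a,b])$ converge jointly to

$$Y(a,b)=C\int k_{a,b}\,d\zeta,\qquad k_{a,b}(u)=p(u-a)\,p(b-u),$$

where $C$ depends only on $H$ and $\|f\|$. Moving the endpoints by $o(1)$ is again negligible. The variance of $Y(a,b)$ is $\kappa^{-2}\|f\|^2(b-a)^{2-2H}$. By (3.2) and scaling, $Y$ has independent increments when one endpoint is fixed and the interval grows.

The proof that (i) implies (v) is unchanged. We next show that (v) implies (P1). Let $\phi_n$ be uniformly bounded and $\mathscr F_n(I)$-measurable. Take a joint limit with the partial sums at rational times, and set $c(a,b)=E\phi Y(a,b)$. This function is continuous. The difference of two shifts of $\phi_n$ lying within a sample is a correction. By (v), therefore, $c(a,b)=\gamma(b-a)$ for some function $\gamma$, whenever $(a,b]\supset I$.

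As distributions, $sp'(s)=\nu p(s)$. Since $b-a=(u-a)+(b-u)$, for each $u$ we have

$$(b-a)\,\partial_a\partial_bk=\nu(\partial_a-\partial_b)k\tag{3.3}$$

as distributions in $(a,b)$. The map $(a,b)\mapsto k_{a,b}$ is continuous into $L_2$, and $g\mapsto E\phi\int g\,d\zeta$ is continuous and linear on $L_2$ of any bounded interval. By Fubini's theorem, $c$ also satisfies (3.3). Hence $l\gamma''(l)=2\nu\gamma'(l)$ for $l>|I|$, and

$$\gamma(l)=A_0+A_1l^{2-2H}.$$

The Cauchy–Schwarz inequality gives $\gamma(l)=O(l^{1-H})$, so $A_1=0$. By continuity, $c$ has the same value on all intervals containing $I$, including $I$ itself. This is (P1).

Now assume (P1), and let $J$ grow from $I$ in one direction. As in Lemma 2, the limit $Y(J)-Y(I)$ is a martingale in its own filtration enlarged by $\phi$. It is also a continuous Gaussian process with independent increments, so its quadratic variation is deterministic. Lévy's characterization, after a deterministic change of time, makes it independent of $\phi$. This proves (P2).

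For the implication from (P2) to (ii), use the proof of Lemma 3 with $B_N=r_N(\mathbb F_N-F)$. By (3.2), the factor $K^{1/2}$ in (2.8) becomes $K^{1-H}$. The factor $K^{-1/2}$ in (2.9) becomes $r_n/r_N$, which tends to $K^{H-1}$. The two factors still cancel. The likelihood argument uses only (P2) and the normality of the three terms of $W$, and applies as written.

If the conditions hold for every $f_x$, then by (v) they hold throughout $\mathscr V$. Apply the convolution theorem quoted in Section 2 with inner product $\kappa^{-2}\langle\cdot,\cdot\rangle$. The derivative $f\mapsto\langle f_x,f\rangle$ is represented by $\kappa^2f_x$, so the Gaussian factor has covariance $\kappa^2\langle f_x,f_y\rangle$. The limiting covariance of $r_n(F_n^*-F)(x)$ with $\Delta_n(f)$ is $\langle f_x,f\rangle$. Hence $F_n^*$ is regular, by Le Cam's third lemma. The last assertion follows from the failure of (v), as in (2.6). ∎
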